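\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{\bfseries A Simple Construction of a Long-Memory Spectral Density with a Divergent Fourier Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vidril recently constructed a stationary Gaussian sequence with long memory, meaning that its autocovariances are not absolutely summable, whose spectral density is log-summable and has a Fourier series that diverges unboundedly almost everywhere. We give a short proof of this theorem. Our density is an explicit sum of finite Riesz products, and the divergence comes from base-5 expansions and the pigeonhole principle. No earlier example of a divergent Fourier series is assumed. The partial Fourier sums of our density oscillate between $-\infty$ and $+\infty$ at almost every frequency, and they are moreover unbounded at every frequency.
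\end{abstract}

\section{Introduction}

Interest in long memory owes much to Hurst's study of the flow of the Nile \cite{Hur51}. In the broadest second-order sense, a stationary sequence has long memory when its autocovariances $\gamma(h)$ are not absolutely summable. The familiar formula $\frac{1}{2\pi}\sum_{h}\gamma(h)\e^{\ii h\theta}$ for the spectral density then needs a justification, and Vidril \cite{Vid26} showed that in general there is none. Even for a mixing and purely nondeterministic Gaussian sequence, this series can diverge unboundedly almost everywhere.

The difficulty is analytic. One needs an integrable function with an almost everywhere divergent Fourier series, as in Kolmogorov's example \cite{Kol23}, which is also even and non-negative. In \cite{Vid26}, it is obtained by symmetrizing a construction of Hardy and Rogosinski, at the cost of several pages of estimates on kernels and exceptional sets.

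In this article, we give a simpler proof. We write down a product that is visibly even and non-negative, and we compute some blocks of its Fourier series exactly. At every point, one of these blocks is comparable to a harmonic sum. Thus the partial sums are unbounded everywhere, a strengthening that was suggested as a possibility in \cite{Vid26} (end of Section 3).

Section \ref{sec:process} states the theorem and reviews earlier constructions. Section \ref{sec:construction} builds the density and the process, and Section \ref{sec:discussion} compares the argument with the existing ones. The two statements about Fourier series on which the construction rests are proved in Appendix \ref{sec:proofs}.

\section{The Fej\'er--Riesz Process}
\label{sec:process}

We first fix the terminology.

\begin{definition}
Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary centered real-valued process with finite positive variance and autocovariance function $\gamma$. We say that it
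\begin{itemize}
\item has spectral density $f$ if $\gamma(h)=\int_{-\pi}^{\pi}f(\theta)\e^{\ii h\theta}d\theta$ for all $h\in\mathbb Z$;
\item has long memory if $\sum_{h}|\gamma(h)|=+\infty$;
\item is purely nondeterministic if the closed linear spans in $L^2$ of $\{X_s : s\le t\}$, $t\in\mathbb Z$, have intersection $\{0\}$;
\item is mixing if, for all $k\ge1$ and all Borel sets $A,B\subset\mathbb R^k$, the vectors $Y_t=(X_t,\dots,X_{t+k-1})$ satisfy $\mathbb P(Y_t\in A,\,Y_1\in B)\to\mathbb P(Y_1\in A)\,\mathbb P(Y_1\in B)$ as $t\to+\infty$.
\end{itemize}
\end{definition}

\begin{notation}
For a $2\pi$-periodic function $f$, integrable on $[-\pi,\pi]$, we write
\[
\hat f(h)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\e^{-\ii h\theta}d\theta,
\qquad
S_n(f,\theta)=\sum_{|h|\le n}\hat f(h)\e^{\ii h\theta}.
\]
The frequencies of a trigonometric polynomial $P$ are the integers $h$ such that $\hat P(h)\neq0$.
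\end{notation}

The next statement is Theorem 2.2 of \cite{Vid26}, with the additional conclusion (\ref{eq:everywhere}).

\begin{theorem}
\label{thm:main}
There is a strictly stationary centered real-valued Gaussian process $(X_t)_{t\in\mathbb Z}$ with long memory that has a spectral density $f$ such that $\log f$ is integrable,
\begin{equation}
\label{eq:everywhere}
\sup_{n}|S_n(f,\theta)|=+\infty\quad\text{for every }\theta,
\end{equation}
and
\begin{equation}
\label{eq:twosided}
\limsup_{n\to+\infty}S_n(f,\theta)=+\infty,\quad
\liminf_{n\to+\infty}S_n(f,\theta)=-\infty\quad\text{for almost every }\theta.
\end{equation}
The process is purely nondeterministic and mixing, hence weakly mixing and ergodic. Moreover,
\begin{equation}
\label{eq:linear}
X_t=\sum_{j=0}^{\infty}a_j\varepsilon_{t-j}
\qquad\text{and}\qquad
f(\theta)=\frac{\sigma_0^2}{2\pi}\,\bigg|\sum_{j=0}^{\infty}a_j\e^{\ii j\theta}\bigg|^2,
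\end{equation}
where $a_0=1$, $\sum_j a_j^2<+\infty$, and the $\varepsilon_t$ are independent $\mathcal N(0,\sigma_0^2)$ variables with $\sigma_0>0$.
\end{theorem}

\begin{remark}
As usual, the series in (\ref{eq:linear}) are sums in $L^2$. The second identity therefore holds almost everywhere for any version of the sum, and for all $\theta$ once a suitable version is chosen.
\end{remark}

Integrable functions with Fourier series diverging almost everywhere, and then everywhere, were found by Kolmogorov \cite{Kol23,Kol26}. The shortest proofs that we know of start from averages of point masses, an approach developed by Stein \cite{Ste61}, Kahane \cite{Kah67} and K\"orner \cite{Kor81}. It is presented in \cite{Gra14} (Section 4.2), and Gabdullin \cite{Gab26} (Section 2) gives a recent account of several variants.

We combine two other classical tools, after which we name the process. The first is Fej\'er's polynomial $\sin(\lambda\theta)\sum_{k\le N}\sin(k\theta)/k$, which is uniformly bounded although half of its terms have a sum of order $\log N$ at the origin. Fej\'er used it to construct a continuous function whose Fourier series diverges at a point (\cite{Zyg03}, Chapter VIII, \S1). The second is the Riesz product (\cite{Zyg03}, Chapter V, \S7). The idea of placing many bounded functions with large partial sums in a single non-negative product is known from the everywhere divergent Walsh series of Schipp \cite{Sch69} and Kheladze \cite{Khe75}; see also \cite{SWS90}. These are the closest precedents that we know, and we claim no novelty for that idea. Our contribution is the choice of factors below, which makes the product even and the proof short.

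\section{Construction of the Process}
\label{sec:construction}

We define a family of polynomials, add up some of them to obtain $f$, and then build a Gaussian process with spectral density $f$.

\begin{definition}
For an integer $N\ge1$, put $s_N(t)=\sum_{k=1}^{N}\frac{\sin(kt)}{k}$ and
\begin{equation}
\label{eq:phi}
\varphi_N(\theta)=\prod_{q=1}^{N}\left(1+\frac{\sin(\lambda_q\theta)+\sin(2\lambda_q\theta)}{10}\,s_N(q\theta)\right),
\quad\text{where }\lambda_q=5^{N+q}.
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:sine}
We have $|s_N(t)|\le5$ for all $N\ge1$ and $t\in\mathbb R$.
\end{lemma}

\begin{proof}
We recall the classical argument. It suffices to take $0<t\le\pi$. The terms with $k\le1/t$ contribute at most $1$, since $|\sin(kt)|\le kt$. Sums of consecutive terms $\sin(kt)$ are at most $1/\sin(t/2)\le\pi/t$ in absolute value, so by Abel summation the terms with $k>1/t$ contribute at most $\pi$.
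\end{proof}

The main step is the following lemma, proved in Appendix \ref{sub:lemma}.

\begin{lemma}
\label{lem:key}
The trigonometric polynomial $\varphi_N$ is even and non-negative, its constant term is $1$, and its non-zero frequencies satisfy $5^N<|h|<5^{2N+1}$. For every $\theta\in\mathbb R$, there are integers $u,v$ with $5^N<u<v<5^{2N+1}$ such that
\[
|S_v(\varphi_N,\theta)-S_u(\varphi_N,\theta)|\ge\frac{\log N-4\pi}{40}.
\]
\end{lemma}

The idea is that the $\lambda_q$ grow so fast that each polynomial $\frac1{10}\sin(\lambda_q\theta)s_N(q\theta)$ appears intact in the Fourier series of the product, away from all other terms. When $q\theta$ is close to a multiple of $2\pi$, the upper half of this polynomial is about $-\frac1{20}\cos(\lambda_q\theta)\log N$, and every $\theta$ has such a $q$. The second sine in (\ref{eq:phi}) takes over when $\cos(\lambda_q\theta)$ is small.

Polynomials $\varphi_N$ with well-separated indices share no frequency other than $0$, so adding them preserves their large blocks. This gives the next result, proved in Appendix \ref{sub:theorem}.

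\begin{theorem}
\label{thm:density}
Put $N_j=3^{3^j}$. The series
\begin{equation}
\label{eq:f}
f=1+\sum_{j=1}^{\infty}2^{-j}\varphi_{N_j}
\end{equation}
converges in $L^1([-\pi,\pi])$ to an even function $f\ge1$ that satisfies (\ref{eq:everywhere}) and (\ref{eq:twosided}).
\end{theorem}

To pass from $f$ to the process, we use two standard facts.
\begin{itemize}
\item \emph{Szeg\H{o}'s factorization} (\cite{Rud87}, Theorem 17.16). If $w\ge0$ and $\log w$ are integrable on $[-\pi,\pi]$, then the function
\[
G(z)=\exp\left(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{\e^{\ii t}+z}{\e^{\ii t}-z}\log w(t)\,dt\right)=\sum_{j=0}^{\infty}b_jz^j,\qquad|z|<1,
\]
has square-summable coefficients, and $|\sum_jb_j\e^{\ii j\theta}|^2=w(\theta)$ almost everywhere.
\item A stationary Gaussian sequence whose autocovariances tend to $0$ is mixing (\cite{CFS82}, Chapter 14, \S2, Theorem 2).
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:main}]
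Take $f$ from Theorem \ref{thm:density}. Since $0\le\log f\le f$, the function $\log f$ is integrable, and we may factorize $w=2\pi f$. As $w$ is even, $G$ is real on $(-1,1)$, so the $b_j$ are real. Also $b_0=G(0)>0$. Put $\sigma_0=b_0$ and $a_j=b_j/b_0$, take independent $\mathcal N(0,\sigma_0^2)$ variables $(\varepsilon_t)_{t\in\mathbb Z}$, and define $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$. This is a strictly stationary centered real-valued Gaussian process, and (\ref{eq:linear}) holds. By Parseval's identity,
\[
\gamma(h)=\sum_{j=0}^{\infty}b_jb_{j+|h|}=\int_{-\pi}^{\pi}f(\theta)\e^{\ii h\theta}d\theta,
\]
so the spectral measure is absolutely continuous with density $f$.

Since $2\pi|S_n(f,\theta)|\le\sum_h|\gamma(h)|$, long memory follows from (\ref{eq:everywhere}). The closed span of $\{X_s:s\le t\}$ is contained in that of $\{\varepsilon_s:s\le t\}$, and the latter spaces have intersection $\{0\}$ by orthogonality. Hence the process is purely nondeterministic. Finally, $\gamma(h)\to0$ by the Riemann--Lebesgue lemma, so it is mixing.
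\end{proof}

\section{Discussion and Comparison with Earlier Proofs}
\label{sec:discussion}

In the constructions based on point masses or translated Fej\'er kernels, a large partial sum is made of many Dirichlet kernels. Their phases must be aligned simultaneously, by Kronecker's theorem or by an arithmetic or random choice of the nodes. One then bounds the resulting sum from below, smooths the point masses if there are any, and deals with the set where the bound fails. For a spectral density, one must also control the reflected kernels introduced by symmetrization, which in \cite{Vid26} partly cancel the original ones.

None of these steps occurs here. Each large block comes from a single factor of (\ref{eq:phi}) and is given by the exact formula (\ref{eq:block}). Only the one number $\theta$ has to be approximated, the lower bound has no exceptional set, and every factor is already even. Null sets matter only in the passage from (\ref{eq:everywhere}) to (\ref{eq:twosided}). That passage is a general property of Fourier series, which \cite{Vid26} quotes and which we reprove for completeness.

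The simplification brings no quantitative gain. The blocks in Lemma \ref{lem:key} are of order $\log\log$ of the degree, whereas the more elaborate polynomials of \cite{Gab26} reach the square root of its logarithm. Nor is our process suited to numerical illustration: $\gamma(h)=0$ for $0<|h|\le5^{27}$, so any $5^{27}$ consecutive observations are independent.

\appendix

\section{Appendix: Technical Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:key}}
\label{sub:lemma}

\begin{proof}
Each factor in (\ref{eq:phi}) is even, and it is non-negative by Lemma \ref{lem:sine}. Put $L=5^N$. Writing $\sin(\lambda_q\theta)$ and $\sin(2\lambda_q\theta)$ in terms of exponentials and expanding the product, we get
\begin{equation}
\label{eq:expansion}
\varphi_N(\theta)=\sum_{d\in\{-2,\dots,2\}^N}P_d(\theta)\,\e^{\ii\nu_d\theta},
\qquad
\nu_d=\sum_{q=1}^{N}d_q\lambda_q,
\qquad
P_d(\theta)=\prod_{q:\,d_q\ne0}\frac{\operatorname{sgn}(d_q)\,s_N(q\theta)}{20\,\ii}.
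\end{equation}
The $\nu_d$ are multiples of $5L$, and they are distinct by uniqueness of base-5 expansions. Each $P_d$ has degree at most $N^3<L$. Hence the term of index $d$ in (\ref{eq:expansion}) is exactly the part of $\varphi_N$ whose frequencies lie within distance $L$ of $\nu_d$. Since $P_0=1$ and $|\nu_d|\le5L(L-1)/2$, the constant term is $1$ and all other frequencies satisfy $L<|h|<5L^2$.

Let $1\le q\le N$ and $\lambda\in\{\lambda_q,2\lambda_q\}$. The numbers $\pm\lambda$ correspond to vectors $d$ whose only non-zero digit is $d_q$. So the part of $\varphi_N$ with frequencies within distance $L$ of $\pm\lambda$ is
\[
\frac{1}{10}\sin(\lambda\theta)\,s_N(q\theta)
=\frac1{20}\sum_{k=1}^{N}\frac{\cos((\lambda-kq)\theta)-\cos((\lambda+kq)\theta)}{k},
\]
and therefore
\begin{equation}
\label{eq:block}
S_{\lambda+L}(\varphi_N,\theta)-S_{\lambda}(\varphi_N,\theta)=-\frac1{20}\sum_{k=1}^{N}\frac{\cos(\lambda\theta+kq\theta)}{k}.
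\end{equation}

Now fix $\theta$. Two of the $N+1$ points $0,\theta,\dots,N\theta$ lie within distance $2\pi/N$ of each other modulo $2\pi$, so we can choose $q\in\{1,\dots,N\}$ such that $q\theta$ is within $2\pi/N$ of $2\pi\mathbb Z$. If $|\cos x|<1/2$, then $\cos(2x)=2\cos^2x-1<-1/2$, so we can then choose $\lambda\in\{\lambda_q,2\lambda_q\}$ such that $|\cos(\lambda\theta)|\ge1/2$. Since $|\cos(\lambda\theta+kq\theta)-\cos(\lambda\theta)|\le2\pi k/N$, we obtain
\[
\left|\sum_{k=1}^{N}\frac{\cos(\lambda\theta+kq\theta)}{k}\right|
\ge\frac12\sum_{k=1}^{N}\frac1k-2\pi\ge\frac{\log N-4\pi}{2}.
\]
By (\ref{eq:block}), the integers $u=\lambda$ and $v=\lambda+L$ give the required bound, and $L<u<v\le2L^2+L<5L^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:density}}
\label{sub:theorem}

\begin{proof}
Each $\varphi_N$ is even and non-negative, with integral $2\pi$. Thus (\ref{eq:f}) converges in $L^1$ to an even function $f\ge1$, whose Fourier coefficients can be computed term by term. Since $N_{j+1}\ge2N_j+1$, the ranges $5^{N_j}<|h|<5^{2N_j+1}$ are disjoint, and $\hat f(h)=2^{-j}\hat\varphi_{N_j}(h)$ on the $j$-th range. For every $\theta$ and every $j$, Lemma \ref{lem:key} then gives $u$ and $v$ such that
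\[
2\sup_n|S_n(f,\theta)|\ge|S_v(f,\theta)-S_u(f,\theta)|\ge\frac{3^j\log3-4\pi}{40\cdot2^{j}}.
\]
Letting $j\to+\infty$ proves (\ref{eq:everywhere}). Lemma \ref{lem:MZ} below, applied to $f$ and to $-f$, now gives (\ref{eq:twosided}).
\end{proof}

The last lemma is a special case of a theorem of Marcinkiewicz and Zygmund (\cite{Zyg03}, Chapter XIII, \S5). We include a proof along classical lines, based on an identity of Rogosinski.

\begin{lemma}
\label{lem:MZ}
Let $g$ be any real-valued $2\pi$-periodic function, integrable on $[-\pi,\pi]$. For almost every $\theta$, if the sequence $(S_n(g,\theta))_n$ is bounded below, then it is bounded above.
\end{lemma}

\begin{proof}
Write $S_n(\theta)=S_n(g,\theta)$. It suffices to consider the closed set $E=\{\theta:\inf_nS_n(\theta)\ge-K\}$ for a fixed integer $K\ge1$. By the Fej\'er--Lebesgue theorem (\cite{Zyg03}, Chapter III, \S3), the means $\tau_k(\theta)=\frac1{k+1}\sum_{l=0}^kS_l(\theta)$ converge almost everywhere. So almost every $\theta\in E$ is a density point of $E$ at which $B=\sup_k|\tau_k(\theta)|$ is finite. Fix such a $\theta$.

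By density, for all large $n$ there is $t\in[\frac{2\pi}{3n},\frac{\pi}{n}]$ such that $\theta+t$ and $\theta-t$ both lie in $E$. Put $w_k=\cos(kt)-\cos(nt)$ for $0\le k\le n$, and $w_{n+1}=0$. Summing by parts twice,
\[
\frac{S_n(\theta+t)+S_n(\theta-t)}{2}-\cos(nt)S_n(\theta)
=\sum_{|h|\le n}w_{|h|}\hat g(h)\e^{\ii h\theta}
=\sum_{k=0}^{n-1}(w_k-2w_{k+1}+w_{k+2})(k+1)\tau_k(\theta).
\]
The second differences are at most $t^2$ in absolute value for $k\le n-2$, and at most $t$ for $k=n-1$. The right-hand side is therefore at most $(n^2t^2+nt)B\le14B$, and $-\cos(nt)S_n(\theta)\le K+14B$. As $-\cos(nt)\ge1/2$, we conclude that $S_n(\theta)\le2K+28B$ for all large $n$.
\end{proof}

\end{document}
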